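# The Multi-Step Convergence Rate of Inexact Preconditioned Steepest Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study steepest descent for a symmetric positive definite system $Ax=b$ with a symmetric positive definite preconditioner $M$ that is solved inexactly: $Mz$ may deviate from the residual by an angle $\psi$. Let $\kappa_1=\mathrm{cond}(M^{-1}A)$ and $\kappa_2=\sqrt{\mathrm{cond}(M)}$, and assume $\varepsilon=1-\kappa_2\tan\frac\psi2>0$. The bound of Munthe-Kaas is optimal for one step. We show that it is never optimal over many steps if $\kappa_2>1$ and $\psi>0$, and we give a smaller convergence factor in closed form. We then determine, up to absolute constants, how far the worst-case factor is from 1. For fixed $\kappa_2>1$ and $\varepsilon\to0$, the worst-case number of steps per digit is of order $\kappa_1\varepsilon^{-1/2}$, whereas the one-step bound gives $\kappa_1\varepsilon^{-2}$. Finally, for $\kappa_1>1$ and $\psi$ sufficiently small in terms of $\kappa_1,\kappa_2$, we find the worst-case factor exactly.

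## 1 Introduction

When a preconditioner is applied by an inner iteration, that iteration is normally stopped by a test on the Euclidean norm of its residual. Munthe-Kaas (87), Theorem 5, analyzed this situation for steepest descent. If $\tau=\tan\frac\psi2$ and $\kappa_2\tau<1$, each step multiplies the energy norm of the error by at most

$$\frac{\kappa'-1}{\kappa'+1},\qquad \kappa'=\kappa_1\left(\frac{1+\kappa_2\tau}{1-\kappa_2\tau}\right)^2. \tag{1.1}$$

He also showed that a single step can attain this value.

De Klerk, Glineur and Taylor (17) extended the case $\kappa_2=1$ to smooth strongly convex functions, with an example that attains the bound at every step. Fixed step lengths are treated in Gannot (22) and in Uschmajew and Vandereycken (22). These sharp results measure the inexactness and the condition number in the same inner product. Converting a Euclidean tolerance to that inner product at each step leads back to (1.1). Golub and Ye (99), Notay (00) and Knyazev and Lashuk (07) study conjugate gradients with inexact or variable preconditioning. We know of no earlier bound for steepest descent that improves on (1.1) using only $\kappa_1,\kappa_2,\psi$.

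For $\kappa_2>1$, a worst step moves the residual away from the position that made it worst. We use this to prove three results under the hypotheses of (1.1).

* At the cost of one overall factor less than 3, $\kappa'$ may be replaced by
$$\kappa''=\kappa_1\cdot\frac{1+\kappa_2\tau}{1-\kappa_2\tau}\cdot\frac{1+\tau/\kappa_2}{1-\tau/\kappa_2} \tag{1.2}$$
(Theorem 3).
* The distance of the worst-case factor from 1 is determined up to absolute constants (Theorems 7 and 10).
* For $\kappa_1>1$ and $\psi\le\psi_0(\kappa_1,\kappa_2)$, the worst-case factor is determined exactly (Theorem 12). We do not compute $\psi_0$.

From de Klerk, Glineur and Taylor (17) we take the idea of working with the angle between consecutive residuals. Their analysis keeps only two orthogonality relations of the line search. These relations suffice for our first result. The other two also use the fact that the step is parallel to the search direction.

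## 2.1 The algorithm and its worst-case factor

Let $A$ and $M$ be symmetric positive definite, with $\mathrm{cond}(M^{-1}A)\le\kappa_1$ and $\mathrm{cond}(M)\le\kappa_2^2$. Here cond is the ratio of the extreme eigenvalues. Let $0<\psi<\pi/2$ and $c=\cos\psi$. The iteration is

$$r_k=b-Ax_k,\qquad Mz_k=v_k,\qquad x_{k+1}=x_k+\alpha_kz_k,\qquad \alpha_k=\frac{(z_k,r_k)}{(z_k,Az_k)}, \tag{2.1}$$

where $v_k\ne0$ is any vector with $|(v_k,r_k)|\ge c\|v_k\|\|r_k\|$. The test $\|v_k-r_k\|\le\delta\|r_k\|$, $\delta<1$, gives this with $\sin\psi=\delta$.

Put $E_k=(r_k,A^{-1}r_k)^{1/2}$ and $\rho_k=E_{k+1}/E_k$. The *worst-case factor* is

$$\rho^*=\sup\ \limsup_{N\to\infty}\,(E_N/E_0)^{1/N}.$$

The supremum is over all dimensions, matrices, starting vectors and admissible $v_k$.

We use the parameters

$$m=\frac{\kappa_2^2-1}{\kappa_2^2+1},\qquad \eta=\frac{\sin\psi}{\sqrt{1-m^2}}=\frac{\kappa_2+\kappa_2^{-1}}2\sin\psi .$$

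Since $1\pm\eta=(1\pm\kappa_2\tau)(1\pm\tau/\kappa_2)/(1+\tau^2)$, the conditions

$$\kappa_2\tau<1,\qquad \eta<1,\qquad c>m \tag{2.2}$$

are equivalent. **We assume (2.2) throughout.** Without it the iteration can stagnate (section 2.5). Further, let

$$\omega=\sqrt{1-\eta^2},\qquad \Gamma=\frac{\omega(\omega+c^2)}{\kappa_1},\qquad \sigma=\frac{\eta}{\sqrt{\eta^2+c^2}}=\frac{\eta}{\sqrt{1+m^2\eta^2}},$$

$$q=\frac{\kappa_1-1}{\kappa_1+1},\qquad K(s)=\frac{1+s}{1-s},\qquad \Phi(s)=\frac{q+s}{1+qs},\qquad F=\ln\Phi .$$

Then $K(\Phi(s))=\kappa_1K(s)$ and $\kappa''=\kappa_1K(\eta)$. On $(-q,1]$ the function $F$ is increasing and strictly concave, because

$$F'(s)=\frac{1-q^2}{(q+s)(1+qs)}.$$

## 2.2 A change of variables

Rescaling $M$, or the system $Ax=b$, does not change the iterates. We may therefore assume that

$$M=I+mJ,\quad \|J\|\le1,\qquad I\le W=M^{-1/2}AM^{-1/2}\le\kappa_1I,$$

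with $J$ symmetric. Let $g_k=M^{-1/2}r_k$, $p_k=M^{-1/2}v_k$ and $e_k=W^{-1}g_k$. Then

$$e_{k+1}=e_k-\alpha_kp_k,\qquad (g_{k+1},p_k)=0,\qquad E_k^2=(e_k,g_k),\qquad (e_k,g_{k+1})=E_{k+1}^2. \tag{2.3}$$

With $\|x\|_M^2=(x,Mx)$, the condition on $v_k$ becomes

$$|(p_k,Mg_k)|\ge c\,\|p_k\|_M\|g_k\|_M. \tag{2.4}$$

The length and sign of $p_k$ are at our disposal, since $\alpha_k$ compensates for them. By (1.1) we have $\rho_k<1$. The upper bounds below are trivial once the error vanishes, so in their proofs we assume $\rho_k>0$. Finally, put

$$u_k=\frac{g_k}{\|g_k\|},\qquad s_k=(u_k,u_{k+1}),\qquad j_k=(u_k,Ju_k),\qquad t_k=\frac{j_k-j_{k+1}}2 .$$

## 2.3 Convergence rate over many steps

The first lemma is the angle inequality of Wielandt and of Bauer and Householder (60). We prove it with its defect, which is needed in section 2.6. For a fixed $k$ let

$$f_\pm=\frac{e_{k+1}}{E_{k+1}}\pm\frac{e_k}{E_k},\qquad a_\pm=Wf_\pm,\qquad \mu_\pm=\frac{\|a_\pm\|^2}{(f_\pm,a_\pm)}\in[1,\kappa_1],$$

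and let $D=\ln\mu_++\ln(\kappa_1/\mu_-)\ge0$.

**Lemma 1.** *There is an $s'$ between $0$ and $s_k$ such that $K(\rho_k)=\kappa_1K(s')\exp(-D)$. In particular $\rho_k\le\Phi(s_k^+)$, where $s_k^+=\max(s_k,0)$.*

**Proof:** By (2.3),

$$(f_\pm,a_\pm)=2(1\pm\rho_k),\qquad (f_+,a_-)=0. \tag{2.5}$$

Hence $K(\rho_k)=(\mu_-/\mu_+)\|a_+\|^2/\|a_-\|^2$. Let $l=\|g_k\|/E_k$ and $l'=\|g_{k+1}\|/E_{k+1}$. Then $\|a_\pm\|^2=l^2+l'^2\pm2ll's_k$, so we may take $s'=2ll's_k/(l^2+l'^2)$. ♦

**Lemma 2.** $|s_k|\le\eta\,(1+mt_k)$.

**Proof:** Let $p$ be the $M$-orthogonal projection of $u_k$ on the line of $p_k$. By (2.3) and (2.4),

$$\|u_k-p\|_M\le\sin\psi\,\|u_k\|_M,\qquad s_k=(u_k-p,u_{k+1}). \tag{2.6}$$

Since $\|J\|\le1$, we have $M^{-1}\le(I-mJ)/(1-m^2)$. Therefore

$$|s_k|\le\sin\psi\,\|u_k\|_M\|u_{k+1}\|_{M^{-1}}\le\eta\sqrt{(1+mj_k)(1-mj_{k+1})}\le\eta(1+mt_k).\quad ♦$$

The two lemmas and the concavity of $F$ give

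$$\ln\rho_k\le F(\eta)+F'(\eta)(s_k^+-\eta)\le F(\eta)+m\eta F'(\eta)\,t_k .$$

Now $\eta F'(\eta)\le1$, and the sum $\sum_{k<N}t_k=(j_0-j_N)/2$ is at most 1. Summing over $k$ proves our first theorem.

**Theorem 3 (Multi-step convergence factor).** *Under (2.2), every run of (2.1) satisfies, for all $N\ge0$,*

$$E_N\le\exp(m)\left(\frac{\kappa''-1}{\kappa''+1}\right)^NE_0,$$

*where $\kappa''$ is given by (1.2) and $m<1$.*

We have $\kappa''<\kappa'$ whenever $\kappa_2>1$. If $\kappa_2\to\infty$ with $\kappa_2\tau$ fixed, then $\kappa''/\kappa_1$ tends to the square root of $\kappa'/\kappa_1$.

The proof used only that $\rho_k<1$ and that $g_{k+1}$ is orthogonal to $p_k$ and to $e_k-e_{k+1}$. So Theorem 3 holds for every method that minimizes the error over $x_k+\mathcal S_k$, where $\mathcal S_k$ is a subspace containing $z_k$. This includes flexible conjugate gradients, truncated or not; see Knyazev and Lashuk (07), Lemma 3.3.

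## 2.4 Convergence rate near the stagnation threshold

When $\eta$ is close to 1, Theorem 3 can be improved further. We show that the step lengths have a bounded weighted sum, and that they cannot stay small for long.

In the next three lemmas we assume $m>0$. We scale $p_k$ so that $\|p_k\|_M=\|g_k\|_M$ and $(p_k,Mg_k)>0$, and we put

$$\pi_k=(p_k,g_k),\qquad \gamma=\frac{c-m}{1-cm},\qquad \nu=\frac{m(1-c)}{1-cm}=\frac{m(1-\gamma)}{1+m}.$$

Note that $0<\gamma<1$, $0<\nu\le\frac12$ and $\gamma\nu\le\frac18$.

**Lemma 4.** *We have $2\pi_k\ge\gamma\|g_k\|^2$. Both $\|p_k-Jg_k\|^2$ and $\|Jp_k-g_k\|^2$ are at most $2\pi_k/\nu$.*

**Proof:** Write $p=p_k$ and $g=g_k$. Let

$$S=\|p\|^2+\|g\|^2,\qquad G=S-2(p,Jg),\qquad Z=(p,Jp)+(g,Jg).$$

Condition (2.4) says that $2\pi_k+m(S-G)\ge c(S+mZ)$. The inequality $(p-g,J(p-g))\ge-\|p-g\|^2$ says that $Z\ge2\pi_k-G$. Together they give

$$2\pi_k\ge\gamma S+\nu G.$$

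Since $\|J\|\le1$, $G$ dominates both $\|p-Jg\|^2$ and $\|Jp-g\|^2$. ♦

In particular $\alpha_k=\pi_k/(p_k,Wp_k)>0$.

**Lemma 5.** $\sum_{k<N}\alpha_kE_k^2\le3E_0^2/\nu$.

**Proof:** Since $W\ge I$, we have $\|e_k\|\le E_k$ and $\alpha_k^2\|p_k\|^2\le\alpha_k\pi_k=E_k^2-E_{k+1}^2$. By Lemma 4,

$$2(Jp_k,e_k)\ge2E_k^2-2E_k\sqrt{2\pi_k/\nu}\ge E_k^2-2\pi_k/\nu .$$

Hence

$$\begin{aligned}(e_k,Je_k)-(e_{k+1},Je_{k+1})&=2\alpha_k(Jp_k,e_k)-\alpha_k^2(p_k,Jp_k)\\&\ge\alpha_kE_k^2-(1+2/\nu)(E_k^2-E_{k+1}^2).\end{aligned}$$

Summing gives

$$\sum_{k<N}\alpha_kE_k^2\le E_0^2+E_N^2+(1+2/\nu)(E_0^2-E_N^2)\le(2+2/\nu)E_0^2\le 3E_0^2/\nu.\quad ♦$$

**Lemma 6.** *Let $L=\lceil19/\sqrt{\gamma\nu}\,\rceil$. Over any $L$ consecutive steps, $\sum\alpha_k>\nu/(10\kappa_1)$.*

**Proof:** Put $\beta_k=\kappa_1\alpha_k$. Suppose, after renumbering and scaling, that $\sum_{k<L}\beta_k\le\nu/10$ and $\|g_0\|=1$. The vector $d_k=g_k-g_{k+1}=\alpha_kWp_k$ satisfies

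$$(p_k,d_k)=\pi_k,\qquad \|d_k\|\le\beta_k\|p_k\|,\qquad \|d_k\|^2\le\beta_k\pi_k .$$

Thus $\pi_k\le\beta_k\|p_k\|^2$, and Lemma 4 gives $\|p_k\|\le\|g_k\|+\|p_k\|/\sqrt5$. So $\|p_k\|\le2\|g_k\|$ and $\|d_k\|\le2\beta_k\|g_k\|$. Since $\sum2\beta_k\le0.1$, it follows that

$$0.8\le\|g_k\|^2\le1.25\qquad(0\le k\le L).$$

Let $X_k=(g_k,Jg_k)$. By Lemma 4,

$$X_k-X_{k+1}=2\pi_k+2(Jg_k-p_k,d_k)-(d_k,Jd_k)\ge\left(2-2\sqrt{2\beta_k/\nu}-\beta_k\right)\pi_k\ge\pi_k .$$

Next, $|X_k|\le2\|g_k\|\sqrt{\pi_k/\nu}$. If $\pi_k\ge\nu\|g_k\|^2$, this follows from $|X_k|\le\|g_k\|^2$. Otherwise

$$|X_k|\le\pi_k+\|g_k\|\|Jg_k-p_k\|\le(\nu+\sqrt2)\|g_k\|\sqrt{\pi_k/\nu}.$$

So $\pi_k\ge\nu X_k^2/5$. Lemma 4 also gives $\pi_k\ge0.4\gamma$. With $T(X)=\max(\sqrt{2\gamma/\nu},|X|)$ we obtain

$$X_k-X_{k+1}\ge\nu T(X_k)^2/5 .$$

We have $\nu T(X_k)/5\le\frac18$. Hence $T\le\frac98T(X_k)$ on the interval of length $\nu T(X_k)^2/5$ just below $X_k$, and

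$$\int_{X_{k+1}}^{X_k}T(X)^{-2}\,dX\ge\frac\nu5\cdot\frac{64}{81}>0.15\,\nu .$$

The integral over the whole line is $4\sqrt{\nu/(2\gamma)}$. Thus $L\le4/(0.15\sqrt{2\gamma\nu})<19/\sqrt{\gamma\nu}$, a contradiction. ♦

Since $E_k$ decreases, Lemmas 5 and 6 give $E_{iL}^2\le30\kappa_1E_0^2/(i\nu^2)$. Take $i=\lceil222\kappa_1/\nu^2\rceil$. From any starting point, the error is then reduced by the factor $\exp(-1)$ within

$$N_0=iL\le4460\,\kappa_1\gamma^{-1/2}\nu^{-5/2} \tag{2.7}$$

steps. To express this by $\Gamma$, note that $\omega^2=\gamma(c+m)/(1+\gamma m)$, so $\gamma c\le\omega^2\le2\gamma c$. This also holds for $m=0$. There are two cases.

i) Let $\omega<c^2/2$. Then $\gamma<c/4$ and $m\ge c-\gamma>3c/4$, so $\nu\ge c/4$. Inserting this and $\gamma\ge\omega^2/(2c)$ in (2.7) gives
$$N_0\le2.1\cdot10^5\,\frac{\kappa_1}{\omega c^2}\le\frac{4\cdot10^5}{\Gamma}.$$

ii) Let $\omega\ge c^2/2$. Then we use Theorem 3, together with
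$$1-\Phi(\eta)=\frac{(1-q)(1-\eta)}{1+q\eta}\ge\frac{\omega^2}{4\kappa_1}\ge\frac\Gamma{12}.$$

In both cases we get the following bound.

**Theorem 7.** *Under (2.2), every run of (2.1) satisfies, for all $N\ge0$,*

$$E_N\le\exp\left(1-\frac{N\,\Gamma}{4\cdot10^5}\right)E_0,\qquad \Gamma=\frac{\omega(\omega+\cos^2\psi)}{\kappa_1}.$$

## 2.5 Proof that Theorem 7 has the optimal order

Let $W=\mathrm{diag}(1,\kappa_1)$, and let $J$ have eigenvalues $\pm1$. By (2.3), $g_{k+1}$ is the $W^{-1}$-orthogonal projection of $g_k$ on the line $p_k^\perp$. We can therefore make $g_k$ parallel to prescribed vectors $\hat g_k=(1,y_k)^T$, by choosing $p_k=(-y_{k+1},1)^T$. Then

$$\rho_k=|\cos(\chi_k-\chi_{k+1})|,\qquad \chi_k=\arctan(y_k/\sqrt{\kappa_1}). \tag{2.8}$$

The area spanned by $p_k$ and $\hat g_k$ in the $M$ inner product is $\sqrt{1-m^2}\,|1+y_ky_{k+1}|$. Hence (2.4) is equivalent to

$$|(p_k,M\hat g_k)|\ge(c/\eta)\,|1+y_ky_{k+1}|. \tag{2.9}$$

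Our first example is a zigzag. For $m=0$ it is Example 5.2 of de Klerk, Glineur and Taylor (17).

**Lemma 8.** *There is a run in dimension 2 with $\rho_k=\Phi(\sigma)$ for all $k$.*

**Proof:** Take $J=\mathrm{diag}(1,-1)$ and $y_k=(-1)^ky$, where $y=K(\sigma)^{-1/2}$. The left side of (2.9) is $2y$. Since $2y/(1-y^2)=\sqrt{1-\sigma^2}/\sigma=c/\eta$, equality holds in (2.9). By (2.8), $\rho_k=(\kappa_1-y^2)/(\kappa_1+y^2)=\Phi(\sigma)$. ♦

In the second example the residual approaches the direction of near stagnation in many short steps, and then jumps back.

**Lemma 9.** $1-\rho^*\le32\,\Gamma$.

**Proof:** If $\eta<\frac12$, Lemma 8 gives $1-\rho^*\le1-q\le2/\kappa_1\le3\Gamma$.

Let $\eta\ge\frac12$. Take $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $B_\pm=c/\eta\pm m>0$. Then $B_+B_-=\omega^2/\eta^2$ and

$$(p_k,M\hat g_k)=y_k-y_{k+1}+m(1-y_ky_{k+1}).$$

The step from $y_k=0$ to $y_{k+1}=B_+$ satisfies (2.9). So does every step between nonnegative values with

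$$y_k-y_{k+1}\ge B_-+B_+y_ky_{k+1}.$$

Substitute $y_k=\sqrt{B_-/B_+}\tan\varphi_k$ with $0\le\varphi_k<\pi/2$. The last condition becomes $\varphi_k-\varphi_{k+1}\ge\Omega$, where $\Omega=\arctan(\omega/\eta)$.

Start at $y_0=B_+$. Then $\tan\varphi_0=B_+\sqrt{B_+/B_-}\ge\tan\Omega$. Decrease $\varphi$ to 0 in $\lfloor\varphi_0/\Omega\rfloor\ge1$ equal steps, jump back to $B_+$, and repeat. Each cycle has more than $\varphi_0/\Omega$ steps.

We use (2.8) and the inequality $\cos a\cos a'\ge\cos(a+a')$ for $a,a'\in[0,\pi/2]$. They show that the product of the $\rho_k$ over a cycle is at least $\cos^2\chi_0=(1+B_+^2/\kappa_1)^{-1}$. Also $\Omega\le\omega/\eta$, $1/\varphi_0\le1+\cot\varphi_0$ and $B_+\le4c$. Hence

$$1-\rho^*\le-\ln\rho^*\le\frac{\Omega B_+^2}{\kappa_1\varphi_0}\le\frac{B_+^2\omega/\eta+B_+B_-}{\kappa_1}\le\frac{32c^2\omega+4\omega^2}{\kappa_1}.\quad ♦$$

Since $\Gamma\le2$, Theorem 7 and Lemma 9 give:

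**Theorem 10 (Order of the worst-case rate).** *For all $\kappa_1,\kappa_2\ge1$ and $\psi\in(0,\pi/2)$ satisfying (2.2),*

$$10^{-6}\,\Gamma\le1-\rho^*\le32\,\Gamma .$$

Fix $\kappa_2>1$ and let $\varepsilon=1-\kappa_2\tau\to0$. Then $c\to m>0$ and $\omega$ is of order $\sqrt\varepsilon$. So $1-\rho^*$ is of order $\sqrt\varepsilon/\kappa_1$, whereas (1.1) gives $\varepsilon^2/\kappa_1$.

Condition (2.2) cannot be dropped. If $c\le m$, take $J$ as in Lemma 9, $g_k=(1,0)^T$ and $p_k=(0,1)^T$. Then (2.4) holds and $\alpha_k=0$.

For the wider class of subspace methods described after Theorem 3, the factor $\Phi(\eta)$ is exact. Take $W=\mathrm{diag}(1,1,\kappa_1,\kappa_1)$, $J=\mathrm{diag}(1,-1,1,-1)$, $y=K(\eta)^{-1/2}$ and

$$g_k=\Phi(\eta)^k\,(1,\,1,\,(-1)^ky,\,(-1)^ky)^T .$$

Here $j_k=0$ and $s_k=\eta$. So the $M$-orthogonal projection $p_k$ of $g_k$ on $g_{k+1}^\perp$ satisfies (2.4) with equality. Moreover $(g_{k+1},e_k-e_{k+1})=0$, so each step minimizes the error over the directions $\mathrm{span}(p_k,\,e_k-e_{k+1})$.

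## 2.6 The exact factor for small tolerances

We return to (2.1). So far we know that $\Phi(\sigma)\le\rho^*\le\Phi(\eta)$, where $\eta-\sigma=O(\eta^3)$. To close this gap we need a second telescoping quantity besides $j_k$.

Fix $\kappa=\kappa_1>1$ and $m\in(0,1)$. In this section the constants in $O(\cdot)$, and the positive constants $c_1,c_2,c_3$, depend only on $\kappa$ and $m$. Define

$$w_k=\frac{(\kappa I-W)e_k}{(\kappa-1)E_k},\qquad \zeta_k=\frac{(w_k,Jw_k)}{\|w_k\|^2},\qquad \lambda=\frac{m\eta(\kappa-1)}4,$$

with $\zeta_k=0$ if $w_k=0$.

**Lemma 11.** *If $\eta$ is sufficiently small in terms of $\kappa$ and $m$, every step satisfies*

$$\ln\rho_k\le F(\sigma)+F'(\sigma)\big[\sigma mt_k+\lambda(\zeta_k-\zeta_{k+1})\big]. \tag{2.10}$$

**Proof:** We may assume $J^2=I$, by the dilation of Halmos (50). Replace $J$ by

$$\begin{pmatrix}J&(I-J^2)^{1/2}\\(I-J^2)^{1/2}&-J\end{pmatrix},$$

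$W$ by $W\oplus W$, and each vector $x$ by $x\oplus0$. This preserves (2.3), (2.4) and all quantities in (2.10).

Write $s=s_k$, $t=t_k$, $\Delta=\zeta_k-\zeta_{k+1}$ and $s_*=\sigma(1+mt)$. Define $\bar s$ by $K(\bar s)=K(s^+)\exp(-D)$. Lemma 1 gives $\bar s>-q$ and $\ln\rho_k\le F(\bar s)$.

*i) Consequences of the defect.* Let $\xi_+=(W-I)f_+$ and $\xi_-=(\kappa I-W)f_-$. By (2.5), $2\le\|a_+\|^2\le4\kappa$ and $\|a_-\|^2\le2\kappa$. Further,

$$(a_+,\xi_+)=(1-1/\mu_+)\|a_+\|^2\le D\|a_+\|^2,\qquad (a_-,\xi_-)=(\kappa/\mu_--1)\|a_-\|^2=O(D).$$

We have $(W-I)^2\le(1-1/\kappa)W(W-I)$ and $(\kappa I-W)^2\le\kappa W(\kappa I-W)$. Therefore

$$\|\xi_+\|^2\le(1-1/\kappa)D\|a_+\|^2,\qquad \|\xi_-\|^2=O(D). \tag{2.11}$$

From the definitions, $w_{k+1}+w_k=a_+-\kappa\xi_+/(\kappa-1)$ and

$$w_{k+1}-w_k=\frac{\xi_-}{\kappa-1},\qquad\text{so}\qquad 2w_k=a_++O(\sqrt D). \tag{2.12}$$

Thus $\Delta=O(\sqrt D)$ for small $D$. Since $|\Delta|\le2$, this holds for all $D$.

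*ii) Reduction to nearly worst steps.* By concavity of $F$, (2.10) holds if $\bar s-s_*\le\lambda\Delta$. We have $\operatorname{artanh}\bar s=\operatorname{artanh}s^+-D/2$ and $-q<\bar s\le s^+=O(\eta)$. So $\bar s\le s^+-c_1D$, and

$$\bar s-s_*-\lambda\Delta\le s^+-s_*-c_1D+O(\eta\sqrt D)\le s^+-s_*-\tfrac12c_1D+O(\eta^2).$$

Lemma 2 gives $s^+\le s_*+O(\eta^3)$, and $s_*\ge\sigma(1-m)$. It therefore remains only to treat steps with

$$D=O(\eta^2),\qquad s=s_*+O(\eta^2)>0. \tag{2.13}$$

For such a step, choose orthonormal vectors $n_\pm$ with

$$u_k=Cn_+-Sn_-,\qquad u_{k+1}=Cn_++Sn_-,\qquad C=\sqrt{\tfrac{1+s}2},\quad S=\sqrt{\tfrac{1-s}2}.$$

Let $P=(n_+,Jn_+)$, $Q=(n_-,Jn_-)$ and $V=(n_+,Jn_-)$. Then $t^2=(1-s^2)V^2$. Put

$$h=Jn_+-Pn_+-Vn_-,\qquad H=\|h\|^2=1-P^2-V^2,\qquad \Theta=D+\eta^2H .$$

The vector $h$ is orthogonal to $u_k$, $u_{k+1}$ and $a_\pm$. We will often use $\eta\sqrt{DH}\le\Theta$.

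*iii) The component of the direction along $h$.* Let $p$ be as in (2.6), so that $p=u_k+O(\eta)$. Let $l,l'\in[1,\sqrt\kappa]$ be as in the proof of Lemma 1. By (2.5) and (2.11),

$$l'^2-l^2=(a_+,a_-)=(\xi_+,a_-)=O(\sqrt D).$$

Hence

$$a_+=2lCn_++O(\sqrt D),\qquad a_-=2lSn_-+O(\sqrt D). \tag{2.14}$$

The vector $p$ is parallel to $e_k-e_{k+1}$, and therefore to

$$f_+-K(\rho_k)f_-=a_+-\xi_+-R\,(a_-+\xi_-),\qquad R=K(\rho_k)/\kappa .$$

By Lemma 1 and (2.13), $R=1+O(\eta)$. So this vector equals $2lu_k+O(\eta)$, and

$$(p,h)=-\frac{(\xi_+,h)+(\xi_-,h)}{2l}+O(\eta\sqrt{DH}). \tag{2.15}$$

Next we expand the Rayleigh quotient, using (2.12) and (2.14):

$$-\Delta=\frac{2\,(w_{k+1}-w_k,\,(J-\zeta_kI)w_k)}{\|w_k\|^2}+O(D)=\frac{2\,(\xi_-,\,h+Vn_-)}{(\kappa-1)\,lC}+O(D).$$

Here $(\xi_-,n_-)=O(D)$, by (2.14) and $(\xi_-,a_-)=O(D)$. Hence

$$-\frac{(\xi_-,h)}{2l}=\frac{(\kappa-1)C\Delta}4+O(D),\qquad \lambda\Delta=O(\Theta).$$

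Insert this in (2.15), and bound $(\xi_+,h)$ by (2.11), with $\|a_+\|=\sqrt2\,l+O(\eta)$. For $\Lambda=\sqrt2\,m\eta$ we obtain

$$\Lambda(p,h)\le\lambda\Delta+m\eta\sqrt{(1-1/\kappa)DH}+O(\eta\Theta). \tag{2.16}$$

*iv) A sharper form of Lemma 2.* We have $s-\Lambda(p,h)=(u_k-p,\,u_{k+1}+\Lambda h)$. Apply the Cauchy-Schwarz inequality as in Lemma 2. With $U=(j_k+j_{k+1})/2=C^2P+S^2Q$, this gives

$$s-\Lambda(p,h)\le\eta\sqrt{(1+mt)^2-m^2s^2+Z}, \tag{2.17}$$

$$Z=m^2(s^2-U^2)-2m\Lambda(1+mt+mU)(Ju_{k+1},h)+O(\eta^2H).$$

Since $J^2=I$, we have $(Ju_{k+1},h)=CH-SV(P+Q)$.

Choose $\iota=\pm1$ with $\iota P=|P|$, and put $Y=s-\iota U$. From $I+\iota J\ge0$ we get $(1+|P|)(1+\iota Q)\ge V^2$. Therefore

$$Y\le C^2(1-|P|)-\frac{S^2V^2}{1+|P|}=\frac{C^2H+sV^2}{1+|P|}\le C^2H+sV^2 .$$

With (2.13) this yields

$$s^2-U^2=2sY-Y^2\le\eta(1+mt)H-Y^2+O(\eta^2(H+V^2)).$$

Moreover $|U|\le s+|Y|$, and

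$$\iota(P+Q)=\frac{s(1-|P|)-Y}{S^2}=O\big(|Y|+\eta(H+V^2)\big).$$

Since $2m\Lambda C=2m^2\eta+O(\eta^2)$, we arrive at

$$Z\le-m^2\eta(1+mt)H-m^2Y^2+O\big(\eta|Y|(H+|V|)\big)+O\big(\eta^2(H+V^2)\big).$$

Completing the square in $|Y|$, and using $H\le1$, leaves

$$Z\le-m^2\eta(1+mt)H+O(\eta^2(H+V^2)).$$

Now apply $\sqrt{X+Z}\le\sqrt X+Z/(2\sqrt X)$ in (2.17), with $X=(1+mt)^2-m^2s^2$:

$$s-\eta\sqrt{(1+mt)^2-m^2s^2}\le\Lambda(p,h)-\tfrac12m^2\eta^2H+O(\eta^3(H+V^2)). \tag{2.18}$$

As a function of $s$, the left side vanishes at $s_*$ and has derivative $1+O(\eta^2)$. So it equals $(s-s_*)(1+O(\eta^2))$.

*v) Conclusion.* By (2.13), $\bar s=s-D/2+O(\eta^2D)$. Together with (2.16) and (2.18) this gives

$$\bar s-s_*\le\lambda\Delta-\tfrac12(D+m^2\eta^2H)+m\eta\sqrt{(1-1/\kappa)DH}+O(\eta\Theta+\eta^3V^2).$$

The square root term is at most $\frac12\sqrt{1-1/\kappa}\,(D+m^2\eta^2H)$. So for small $\eta$,

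$$\bar s-s_*\le\lambda\Delta-c_2\Theta+O(\eta^3V^2).$$

Since $q>0$, $F$ is smooth near 0, with $F'>0$ and $F''<0$ there. Thus

$$F(s_*)\le F(\sigma)+F'(\sigma)\sigma mt-c_3\eta^2V^2,\qquad F'(s_*)=F'(\sigma)(1+O(\eta)).$$

Using $F(\bar s)\le F(s_*)+F'(s_*)(\bar s-s_*)$ and $\lambda\Delta=O(\Theta)$, we find

$$\ln\rho_k\le F(\sigma)+F'(\sigma)\big[\sigma mt+\lambda\Delta-c_2\Theta\big]-c_3\eta^2V^2+O(\eta\Theta+\eta^3V^2).$$

For small $\eta$ the two negative terms absorb the last one. ♦

The bracket in (2.10) telescopes, and $|j_k|,|\zeta_k|\le1$. Hence $E_N\le(1+O(\eta))\,\Phi(\sigma)^NE_0$, uniformly in $N$. Lemma 8 shows that this factor is attained. If $m=0$, then $\sigma=\eta$ and Theorem 3 supplies the upper bound. We have proved:

**Theorem 12 (Exact worst-case factor).** *For every $\kappa_1>1$ and $\kappa_2\ge1$ there is a $\psi_0>0$, independent of the dimension, such that for $0<\psi\le\psi_0$*

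$$\rho^*=\frac{\kappa^*-1}{\kappa^*+1},\qquad \kappa^*=\kappa_1\frac{1+\sin\theta}{1-\sin\theta},\qquad \tan\theta=\frac{\kappa_2+\kappa_2^{-1}}2\tan\psi .$$

Here $\theta$ is acute and $\sin\theta=\sigma$. Some restriction on $\psi$ is necessary when $\kappa_2>1$. As $\eta\to1$, $\Phi(\sigma)$ stays away from 1, while $\rho^*\to1$ by Theorem 10.

## 3 Numerical comparison

Each bound has the form $(\hat\kappa-1)/(\hat\kappa+1)$. The table evaluates the formulas for $\hat\kappa/\kappa_1$ at $\kappa_2=20$, the value in the last experiment of Munthe-Kaas (87). For large $\kappa_1$, this ratio is approximately the factor by which inexactness multiplies the corresponding step count.

| $\delta=\sin\psi$ | One-step bound (1.1) | Theorem 3 | Attained in Lemma 8 |
|---|---|---|---|
| 0.02 | 2.25 | 1.50 | 1.49 |
| 0.05 | 9.02 | 3.01 | 2.63 |
| 0.09 | 375 | 19.5 | 5.09 |

Theorem 3 is the bound to use in computations. The constant in Theorem 7 has not been optimized, and that theorem serves to fix the order near the threshold. An explicit value of $\psi_0$, and the exact value of $\rho^*$ for larger $\psi$ when $\kappa_2>1$, remain open.
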